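# THE SHARE OF FORESIGHT RECOVERED BY POSTPONEMENT IN LARGE SEQUENTIAL STOCHASTIC ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

In the sequential stochastic assignment problem (SSAP) with postponement, a decision-maker may hold a job and assign it later, at the price of discounting. A prophet, who sees all jobs in advance, obtains the same information for free. We ask what share of the prophet's advantage over immediate assignment can be recovered by postponing. We assume that there are $N$ jobs, that their values are i.i.d. with a positive Lipschitz density on $[0,1]$, and that the discount factor over the whole arrival stream has a positive limit. We give an explicit formula for the value of postponement, with error $o(\log N)$, uniformly over all resource qualities in $[0,1]$. Suppose that the arrival rate is proportional to $N$, the discount rate is fixed, and the prophet's advantage is of order $\log N$. Then the share is asymptotically between one half and two thirds. It is two thirds for identical resources, one half for evenly spread qualities, and $2/(3+d)$ when the drops in quality follow a measure of dimension $d$.

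## 1. INTRODUCTION AND MOTIVATION

In the SSAP, $N$ jobs with random values arrive one at a time and compete for $M$ resources of known quality. Assigning a job of value $x$ to a resource of quality $q$ earns $qx$, suitably discounted. In the classical problem, each job must be assigned or rejected on arrival. Feng and Hartman [9] allow jobs to wait in a queue. They prove that a threshold policy is optimal for homogeneous resources, and they propose heuristics for heterogeneous resources, where this structure is lost. To judge the heuristics, they use the profit of a prophet who knows every arrival in advance.

This leaves three profits to compare: $V^{\rm IM}$ with immediate decisions, $V^{\rm P}$ with postponement, and $V^{\rm OFF}$ for the prophet. The ratio

$$\Gamma_N=\frac{V^{\rm P}-V^{\rm IM}}{V^{\rm OFF}-V^{\rm IM}}$$

measures how well waiting substitutes for foresight. It equals one without discounting. One would expect it to depend in general on the discount rate and on the distribution of job values. In large problems, we find that for the most natural families of resources it depends on neither.

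We assume that job values have a positive Lipschitz density on $[0,1]$ and that the discount factor over all $N$ arrivals has a positive limit. Under these assumptions, the paper makes three contributions:

1. We determine $V^{\rm P}-V^{\rm IM}$ up to $o(\log N)$, uniformly over all quality vectors whose largest entry is one (Theorem 5.1).
2. We evaluate the share when the arrival rate is proportional to $N$, the discount rate is fixed, and $V^{\rm OFF}-V^{\rm IM}$ is of order $\log N$. It lies asymptotically in $[1/2,2/3]$. Homogeneous resources attain $2/3$, evenly spread qualities attain $1/2$, and intermediate values occur (Corollary 5.1.1).
3. We give a simple policy that captures the value of postponement up to an arbitrarily small multiple of $\log N$, for homogeneous and heterogeneous resources alike (Section 5.2).

Section 2 reviews related work and Section 3 defines the model. Section 4 states the result for homogeneous resources and develops the estimates needed later. Section 5 proves the general theorem and draws its consequences. Section 6 concludes.

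## 2. LITERATURE REVIEW

Derman, Lieberman, & Ross [8] solve the SSAP by thresholds that do not depend on the qualities. Albright [1] adds random arrival times and discounting. Feng and Hartman [9] introduce the model studied here. They give conditions under which postponement is strictly beneficial and measure the benefit numerically. Kang, Shanthikumar, & Altinkemer [10] study the structure of optimal policies in another model of postponable acceptance and assignment.

With homogeneous resources and no discounting, $V^{\rm OFF}-V^{\rm IM}$ is the regret of the multisecretary problem. Arlotto and Gurvich [2] show that it is bounded when values have finite support. Lueker [11] and Bray [5] show that it is of order $\log N$ for regular continuous distributions. Besbes, Kanoria, & Kumar [4] and Zhang [15] treat densities that vanish or have gaps. We need the leading constant of the logarithmic regret with discounting, and we derive it along the way.

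The closest work on delay treats it as a free allowance. Xie, Ma, & Xin [13] show that, with finitely many types, regret decays exponentially in the permitted delay. Xu, Glynn, & Ye [14] consider continuous rewards and $K$ equal batches. They obtain regret of order $\log K$ and show that, given distributional information, only the last batch needs to be delayed. In our problem delay is unrestricted but costly, and it is chosen job by job. Our upper bound covers all such policies and matches the lower bound in the leading constant. To our knowledge, neither this constant nor its dependence on the resource qualities has been determined before.

Several ingredients are borrowed. The re-solving policy of Section 4.1 and its martingale analysis are standard; see Balseiro, Besbes, & Pizarro [3] and Bray [5]. Concentrating delay at the end of the horizon appears in [14]. Martingale prices are a form of the duality of Rockafellar and Wets [12]; see also Brown, Smith, & Sun [6]. The balance behind the exponent $2/3$ is familiar from Chernoff's [7] analysis of sequential tests with a small sampling cost.

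## 3. ASSUMPTIONS AND MODEL DEFINITIONS

We use the model of [9] under the following assumptions:

1. The job values $X_1,\dots,X_N$ are i.i.d. on $[0,1]$, with distribution $F=1-\bar F$ and a density $f$ that is Lipschitz and strictly positive on $[0,1]$.
2. The arrival times $T_1<\dots<T_N$ come from a Poisson process of rate $\lambda$, independent of the values. A reward at time $t$ is discounted by $e^{-\gamma t}$, with $\gamma>0$. The number $N$ is known.
3. Put $\theta=\lambda/(\lambda+\gamma)$ and $\delta=1-\theta$. The rates may depend on $N$, and $N\delta\to a\in[0,\infty)$.
4. There are $M\le N$ resources, with qualities $1=q_1\ge\dots\ge q_M$ that may depend on $N$ in any way. We set $q_k=0$ for $k>M$. Assignment to a dummy resource of quality zero means rejection.

The main example is $\lambda=N$ with $\gamma$ fixed, for which $a=\gamma$.

### 3.1. Policies and Expected Profits

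By the dynamic programming equation (2) of [9], decisions may be restricted to arrival epochs, and an assignment at the $i$th arrival may be discounted by $\theta^i$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. A policy settles job $j$ at a stopping time $\tau_j\in\{j,\dots,N\}$ and gives it the resource of rank $r_j$. Here $r_j$ is $\mathcal F_{\tau_j}$-measurable, $r_j=\infty$ is allowed for rejection, and no resource is used twice.

Call the $k$ best resources *layer $k$*, and give this layer the *weight* $\nu_k=q_k-q_{k+1}$. The weights are non-negative and sum to one. The profit of a policy is

$$\sum_{k=1}^N\nu_k\sum_{j=1}^N\theta^{\tau_j}X_j\,\mathbf 1\{r_j\le k\}.\tag{1}$$

The maximal expectation of (1) is $V^{\rm P}$. The maximum subject to $\tau_j=j$ for all $j$ is $V^{\rm IM}$. As in (18) of [9], the prophet matches the numbers $e^{-\gamma T_j}X_j$ to the resources in decreasing order. The resulting expected profit is $V^{\rm OFF}$.

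### 3.2. Fluid Thresholds

Let $Y_j=\theta^jX_j$, with density $f_j$, and let $n_j=N-j+1$. Define

$$B_j(y)=\sum_{i=j}^NP(Y_i>y).$$

This function decreases strictly from $n_j$ to $0$ on $[0,\theta^j]$. Denote its inverse by $\phi_j$. The *fluid value* of $m\in[0,n_j]$ identical resources is

$$\Phi_j(m)=\int_0^1\min\{B_j(y),m\}\,dy=m\phi_j(m)+\sum_{i=j}^NE\big(Y_i-\phi_j(m)\big)^+.\tag{2}$$

It is concave in $m$, with derivative $\phi_j$. We put $\Phi_{N+1}=0$, $\ell_k=\phi_1(k)$ and $\Phi=\sum_k\nu_k\Phi_1(k)$.

Let $u_0=\int_0^1\bar F(e^{-as})\,ds$. For $u\in(u_0,1)$, let $x(u)\in(0,1)$ solve $\int_0^1\bar F(xe^{-as})\,ds=u$. This is the cutoff value faced by the last jobs when $uN$ identical resources are available. Define

$$\rho(u)=\bar F(x(u)),\qquad g(u)=e^af(x(u)),\qquad \kappa(u)=\frac{\rho(u)(1-\rho(u))}{2g(u)},$$

and set $\kappa(u)=0$ elsewhere. The function $\kappa$ is continuous on $[0,1]$. We write $\rho_k,g_k,\kappa_k$ for the values at $u=k/N$.

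### 3.3. Conventions

Fix $0<\varepsilon<(1-u_0)/4$, and put

$$J=\{k:\ u_0+\varepsilon\le k/N\le1-\varepsilon\},\qquad L=(\log N)^2.$$

Throughout, $N$ is large. Positive constants $c,C$ may depend on $f$, on the sequence $\delta$, and on $\varepsilon$. All error terms are uniform in the indices and the qualities. We let $\varepsilon\to0$ only after $N\to\infty$, and we use that $\max_{k\notin J}\kappa_k$ then tends to zero.

Since $B_1(y)/N\to\int_0^1\bar F(ye^{as})\,ds$ uniformly, we have $\ell_k=e^{-a}x(k/N)+o(1)$ for $k\in J$. The following facts are then immediate from Assumptions 1 and 3.

**(F1)** There is $\eta>0$ such that $I=[\eta,\theta^N-\eta]$ contains $[\ell_k-\eta,\ell_k+\eta]$ for all $k\in J$.

**(F2)** On $[0,\theta^j]$, $c\le f_j\le C$. On $(0,\theta^N)$, $cn_j\le|B_j'|\le Cn_j$, and $B_j'$ is $Cn_j$-Lipschitz.

**(F3)** For $k<k'$, $\ell_k-\ell_{k'}\ge c(k'-k)/N$. If $k,k'\in J$, then also $\ell_k-\ell_{k'}\le C(k'-k)/N$.

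**(F4)** If $k\in J$, $n_j\le N/L$ and $y=\ell_k+o(1)$, then $P(Y_j>y)=\rho_k+o(1)$ and $f_j(y)=g_k+o(1)$.

## 4. HOMOGENEOUS RESOURCES

A layer, taken by itself, is a problem with $k$ homogeneous resources. In Section 4.1 we study this problem without postponement, uniformly in $k$. In Section 4.2 we state what postponement adds.

### 4.1. SSAP without the Postponement Option

Define an immediate policy $\psi$ as follows. When job $j$ arrives, $n_j$ resources are free, counting dummies. Give the job the $i$th best of them, where $\phi_j(i)<Y_j\le\phi_j(i-1)$.

Let $m_j^k$ be the number of free resources in layer $k$ when job $j$ arrives, and let $w_j^k=\phi_j(m_j^k)$. Job $j$ enters layer $k$ exactly when $Y_j>w_j^k$. Note that $m_j^k$ is non-decreasing in $k$.

For an integer $m\in[0,n_j]$ and $y=\phi_j(m)$, the one-step loss is

$$e_j(m)=\Phi_j(m)-E\Big[Y_j\mathbf 1\{Y_j>y\}+\Phi_{j+1}\big(m-\mathbf 1\{Y_j>y\}\big)\Big].$$

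Telescoping gives, for $1\le j\le N+1$,

$$E\Big[\sum_{i<j}Y_i\mathbf 1\{Y_i>w_i^k\}+\Phi_j(m_j^k)\Big]=\Phi_1(k)-\sum_{i<j}Ee_i(m_i^k).\tag{3}$$

**LEMMA 4.1:** *Let $y=\phi_j(m)$ and $p=P(Y_j>y)$.*

*(a) There is a constant $C_0$, independent of $\varepsilon$, such that*

$$0\le e_j(m)\le\frac{C_0(1-p)}{n_j}\Big(\sqrt{m/n_j}+\delta n_j\Big)^{1/2}.$$

*(b) If $y\in I$ and $n_j\ge L^4$, then $e_j(m)=\dfrac{p(1-p)}{2|B_{j+1}'(y)|}+O(n_j^{-2})$.*

PROOF: See Appendix A. ■

**LEMMA 4.2:** *(a) Let $k\in J$. With probability at least $1-N^{-3}$, we have $|w_j^k-\ell_k|\le L/\sqrt{n_j}$ for all $j$ with $n_j\ge L^4$.*

*(b) Uniformly in $1\le k\le N$ and $1\le t\le N$,*

$$\sum_{j:\,n_j>t}Ee_j(m_j^k)=\kappa_k\log(N/t)+o(\log N).$$

PROOF: See Appendix B. ■

Since $e_N=0$, the case $t=1$ is the whole loss of $\psi$ in layer $k$. The next lemma shows that hindsight loses almost nothing against the fluid value.

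**LEMMA 4.3:** *Let $S_j(m)$ be the sum of the $m$ largest of $Y_j,\dots,Y_N$, and let $\Lambda_j(m)$ be the $m$th largest. If $\phi_j(m)\in I$ and $n_j\ge L^4$, then*

$$ES_j(m)\ge\Phi_j(m)-C,\qquad P\big(|\Lambda_j(m)-\phi_j(m)|>L/\sqrt{n_j}\big)\le N^{-3}.$$

PROOF: See Appendix C. ■

For upper bounds, we charge a random price for the use of a layer. Given $k\in J$ and an integer $t\in[N^\varepsilon,N]$, put $D_0=0$ and

$$D_j=D_{j-1}+\frac{\mathbf 1\{Y_j>\ell_k\}-P(Y_j>\ell_k)}{g_kn_j}$$

as long as $n_j\ge t$ and $|D_i|\le L/\sqrt{n_i}$ for all $1\le i<j$. Otherwise put $D_j=D_{j-1}$. We call $\mu_j^k=\ell_k+D_j$ the *price frozen at $t$*. It is a martingale, and by construction

$$|\mu_j^k-\mu_{j-1}^k|\le\frac C{n_j},\qquad|\mu_j^k-\ell_k|\le\frac{2L}{\sqrt{\max(n_j,t)}}.\tag{4}$$

In particular, it is positive.

**LEMMA 4.4:** *For the price frozen at $t$,*

$$k\ell_k+\sum_{j=1}^NE(Y_j-\mu_j^k)^+\le\Phi_1(k)-\kappa_k\log(N/t)+o(\log N).$$

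PROOF: See Appendix D. ■

### 4.2. The Benefits of Postponement

We begin with an informal argument. With $n$ jobs to come, the correct cutoff is uncertain by about $n^{-1/2}$. Holding a borderline job to the end therefore gains about $n^{-1/2}$ and costs about $\delta n$. This pays when $n$ is below $\delta^{-2/3}$.

By Lemma 4.2, an immediate decision with $n$ jobs to come loses about $\kappa/n$. Postponement should thus recover $\kappa\log\delta^{-2/3}$ out of $\kappa\log N$. The following theorem confirms this.

**THEOREM 4.1:** *Let Assumptions 1–3 hold with $a>0$. Suppose that the $M$ resources have quality one and that $M/N\to u\in(u_0,1)$. Then*

$$V^{\rm OFF}-V^{\rm IM}\sim\kappa(u)\log N,\qquad V^{\rm P}-V^{\rm IM}\sim\tfrac23\,\kappa(u)\log N.$$

PROOF: This is the case $\nu_M=1$ of Theorem 5.1, in which $H_M=\lfloor\delta^{-2/3}\rfloor$. ■

## 5. HETEROGENEOUS RESOURCES

With heterogeneous resources, a job cannot be held for one layer and assigned for another. The layers therefore cannot be optimized separately. We state the general result in Section 5.1, prove the two bounds in Sections 5.2 and 5.3, and evaluate the share in Section 5.4.

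### 5.1. Holding Horizons

For $1\le k,n\le N$, define

$$\omega_k(n)=\sum_{k':\,|k'-k|\le N/\sqrt n}\nu_{k'},\qquad H_k=\max\big\{n\le N:\ \delta n^{3/2}\le\omega_k(n)\big\}.\tag{5}$$

We call $H_k$ the *holding horizon* of layer $k$. The function $\omega_k$ is non-increasing and $\omega_k(1)=1$, so the inequality in (5) holds exactly for $n\le H_k$.

Informally, $\omega_k(n)$ is the range of qualities that a job near the cutoff $\ell_k$ might turn out to deserve. Holding this job to the end gains about $n^{-1/2}\omega_k(n)$, while it still costs about $\delta n$.

**THEOREM 5.1:** *Under Assumptions 1–4, uniformly over all quality vectors,*

$$V^{\rm OFF}=\Phi+o(\log N),\tag{6}$$

$$V^{\rm IM}=\Phi-\sum_k\nu_k\kappa_k\log N+o(\log N),\tag{7}$$

$$V^{\rm P}=\Phi-\sum_k\nu_k\kappa_k\log(N/H_k)+o(\log N).\tag{8}$$

*In particular, the value of postponement is $V^{\rm P}-V^{\rm IM}=\sum_k\nu_k\kappa_k\log H_k+o(\log N)$.*

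The proof is completed at the end of Section 5.3.

### 5.2. A Policy That Reserves and Re-sorts

In this subsection, let $t_k=\lfloor N^{-\varepsilon}H_k\rfloor$ and $\mathcal E=\{k\in J:\ t_k\ge L^4\}$. The policy $\pi_\varepsilon$ runs $\psi$ with one change. Job $j$ is *held* if

$$n_j\le t_k\quad\text{and}\quad|Y_j-\ell_k|\le L^2/\sqrt{n_j}\qquad\text{for some }k\in\mathcal E.$$

The resource that $\psi$ chooses for a held job is reserved, and $\psi$ continues as if it had been assigned. At the last arrival, the held jobs are matched to the reserved resources in decreasing order of $Y_j$.

**LEMMA 5.1:** *The expected profit of $\pi_\varepsilon$ is at least*

$$\Phi-\sum_{k\in\mathcal E}\nu_k\kappa_k\log(N/t_k)-\sum_{k\notin\mathcal E}\nu_k\kappa_k\log N-o(\log N).$$

PROOF: Holding job $j$ lowers its discounted value by at most $\delta n_j$. We first bound the total of these costs. We then evaluate (1) with $Y_j$ in place of $\theta^{\tau_j}X_j$.

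*Cost of delay.* Fix $j$ and let $n=n_j$. If $k\in\mathcal E$ and $t_k\ge n$, then

$$\omega_k(n)\ge\omega_k(H_k)\ge\delta H_k^{3/2}\ge\delta n^{3/2}N^{3\varepsilon/2}.$$

Among the intervals $[k-N/\sqrt n,\,k+N/\sqrt n]$ for these $k$, take a maximal disjoint family. Since the weights sum to one, the family has at most $N^{-3\varepsilon/2}/(\delta n^{3/2})$ members. Every such $k$ is within $2N/\sqrt n$ of one of its centers.

By (F3), the values of $Y_j$ that cause holding are covered by that many intervals of length $CL^2/\sqrt n$. Hence

$$\delta n\,P(\text{job }j\text{ is held})\le CL^2N^{-3\varepsilon/2}/n.$$

The sum over $j$ is $o(1)$.

*Gain from re-sorting.* For every $k$, re-sorting places the best held jobs in the reserved resources of layer $k$. So no layer has a smaller total of $Y$-values than it has under $\psi$. By (3) and Lemma 4.2(b), the expected total in layer $k$ is at least $\Phi_1(k)-\kappa_k\log N-o(\log N)$.

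Now let $k\in\mathcal E$, and define $i$ by $n_i=t_k$. Put $m=m_i^k$, which is independent of $Y_i,\dots,Y_N$, and $\Lambda=\Lambda_i(m)$. By Lemmas 4.2(a) and 4.3, the following holds with probability at least $1-2N^{-3}$: for every $j\ge i$ with $n_j\ge L^4$, both $w_j^k$ and $\Lambda$ are within $2L/\sqrt{n_j}$ of $\ell_k$.

A job $j\ge i$ that is not held has $|Y_j-\ell_k|>L^2/\sqrt{n_j}$, which forces $n_j>L^4$. On the above event, such a job satisfies $Y_j>w_j^k$ if and only if $Y_j\ge\Lambda$.

Consider the set made of the jobs before $i$ that $\psi$ puts in layer $k$, together with the $m$ best jobs from $i$ on. It has $k$ members, and it contains the same unheld jobs as layer $k$ does under $\psi$. The re-sorted layer is therefore worth at least as much as this set.

The exceptional event costs $o(1)$. By Lemma 4.3, equation (3) and Lemma 4.2(b), the expected total in layer $k$ is at least $\Phi_1(k)-\kappa_k\log(N/t_k)-o(\log N)$. Multiplying by $\nu_k$ and summing proves the lemma. ■

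### 5.3. An Upper Bound for All Policies

For each $k$, let $\mu^k$ be a non-negative martingale with $\mu_0^k=\ell_k$. For any policy, optional sampling gives

$$E\sum_j\mu_{\tau_j}^k\mathbf 1\{r_j\le k\}=E\big[\mu_N^k\,\#\{j:r_j\le k\}\big]\le k\ell_k.$$

Hence the expectation of (1) is at most

$$\sum_k\nu_kk\ell_k+\sum_jE\sum_k\nu_k\big(\theta^{\tau_j}X_j-\mu_{\tau_j}^k\big)^+.\tag{9}$$

In (9), each job faces its own stopping problem, with one stopping time for all layers. We show that waiting is almost worthless in this problem if each price is frozen shortly before its holding horizon is reached.

In this subsection, let

$$\mathcal E=\{k\in J:\ q_k\ge\varepsilon\},\qquad t_k=\min\{N,\lceil N^{3\varepsilon}H_k\rceil\}.$$

For $k\in\mathcal E$, let $\mu^k$ be the price frozen at $t_k$. For $k\notin\mathcal E$, let $\mu^k\equiv\ell_k$.

**LEMMA 5.2:** *With these prices, for all stopping times $\tau_j\in\{j,\dots,N\}$,*

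$$\sum_jE\sum_k\nu_k\big(\theta^{\tau_j}X_j-\mu_{\tau_j}^k\big)^+\le\sum_jE\sum_k\nu_k\big(Y_j-\mu_j^k\big)^++o(1).$$

PROOF: We smooth the positive part. Let

$$W(z,h)=h\log(1+e^{z/h}),\qquad\sigma(x)=1/(1+e^{-x}).$$

Then $W\ge z^+$, $\partial W/\partial z=\sigma(z/h)$, and $\int(W-z^+)\,dz\le2h^2$. Fix a job $j$. For $i\ge j$, put

$$Z_i^k=\theta^iX_j-\mu_i^k,\qquad h_i^k=N^{-\varepsilon}\max(n_i,t_k)^{-1/2}.$$

Let $\Psi_i^k=W(Z_i^k,h_i^k)$ for $k\in\mathcal E$, and let $\Psi_i^k=(Z_i^k)^+$ otherwise. Set $\Psi_i=\sum_k\nu_k\Psi_i^k$. We claim that

$$E[\Psi_i-\Psi_{i-1}\mid\mathcal F_{i-1}]\le N^{-3},\qquad j<i\le N.\tag{10}$$

*Drift of one layer.* Fix $i$. Write $n=n_i<N$ and $b=\delta\theta^{i-1}X_j$, so that $b$ is the value lost by waiting one step. For a given layer, write $z=Z_{i-1}^k$ and $h=h_{i-1}^k$. Call layer $k$ *active* if $k\in\mathcal E$ and $n\ge t_k$.

In an inactive layer, the only change is that $z$ falls by $b$. Its increment is therefore non-positive, and it is at most $-b/2$ if $z\ge b$.

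In an active layer, $n\ge N^{3\varepsilon}H_k$. A Taylor expansion, given in Appendix E, shows that

$$E[\Psi_i^k-\Psi_{i-1}^k\mid\mathcal F_{i-1}]\le-\frac b2\,\sigma(z/h)+\frac{CN^\varepsilon}{n^{3/2}}\,e^{-|z|/h}\,\mathbf 1\{|z|\le Lh\}+N^{-3}.\tag{11}$$

Let $A$ be the set of active layers with $|z|\le Lh$. If $A$ is empty, (10) follows. Otherwise, fix $k\in A$.

*The layers in $A$ have small weight.* By (4), every $k'\in A$ satisfies

$$|\theta^{i-1}X_j-\ell_{k'}|\le3L/\sqrt n.\tag{12}$$

By (F1), this gives $b\ge c\delta$. By (F3), all members of $A$ are within $CLN/\sqrt n$ of $k$. Since $H_k+1\le2nN^{-3\varepsilon}$, they belong to

$$U=\{k':\ |k'-k|\le N/\sqrt{H_k+1}\}.$$

The weight of $U$ is $\nu(U)=\omega_k(H_k+1)$. As $H_k<N$, the maximality of $H_k$ gives $\nu(U)<\delta(H_k+1)^{3/2}$. Therefore

$$N^\varepsilon n^{-3/2}\,\nu(U)\le3\delta N^{-7\varepsilon/2}.\tag{13}$$

*Case 1: $\nu(U)\ge\varepsilon/2$.* By (13), $N^\varepsilon n^{-3/2}=o(\delta)$. Since $e^{-|x|}\le2\sigma(x)$ and $b\ge c\delta$, the first term of (11) outweighs the second in every layer of $A$. This gives (10).

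*Case 2: $\nu(U)<\varepsilon/2$.* The layers $k'\ge k$ have total weight $q_k\ge\varepsilon$. So the layers $k'>k$ outside $U$ have weight at least $\varepsilon/2$. For each of them, (F3) gives

$$\ell_k-\ell_{k'}\ge c/\sqrt{H_k+1}\ge cN^{3\varepsilon/2}/\sqrt n.$$

With (4) and (12), this yields $Z_{i-1}^{k'}\ge n^{-1/2}\ge b$. None of these layers is in $A$. Whether active or not, each has drift at most $-b/4+N^{-3}$.

Apart from the terms $N^{-3}$, these layers thus contribute at most $-c\delta$ in total. By (13), the positive terms from $A$ contribute $o(\delta)$. This gives (10) again.

*Conclusion.* By (10) and optional sampling, $E\Psi_{\tau_j}\le E\Psi_j+N^{-2}$. Given $\mathcal F_{j-1}$, the variable $Z_j^k$ is a translate of $Y_j$ on each of the events $\{Y_j>\ell_k\}$ and $\{Y_j\le\ell_k\}$. It therefore has a density bounded by $C$, and

$$E\Psi_j^k\le E(Y_j-\mu_j^k)^++CN^{-2\varepsilon}/n_j.$$

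Since $\Psi_{\tau_j}^k\ge(Z_{\tau_j}^k)^+$, summing over $k$ and $j$ proves the lemma. ■

PROOF OF THEOREM 5.1:

*Proof of (8).* Combine (9) with Lemmas 5.2 and 4.4, using (2) for the constant prices. This gives

$$V^{\rm P}\le\Phi-\sum_{k\in\mathcal E}\nu_k\kappa_k\log(N/t_k)+o(\log N).$$

Here $\log t_k\le\log H_k+3\varepsilon\log N+1$. The layers with $q_k<\varepsilon$ have total weight below $\varepsilon$, and $\kappa_k$ is small outside $J$. Letting $\varepsilon\to0$ gives the upper bound.

For the lower bound, use Lemma 5.1, with $\mathcal E$ and $t_k$ as in Section 5.2. For $k\in\mathcal E$ we have $\log t_k\ge\log H_k-\varepsilon\log N-1$. For $k\in J\setminus\mathcal E$ we have $\log H_k\le\varepsilon\log N+o(\log N)$. Again let $\varepsilon\to0$.

*Proof of (7).* The policy $\psi$ gives the lower bound, by (3) and Lemma 4.2(b). For the upper bound, apply (9) with $\tau_j=j$. Use the price frozen at $\lceil N^\varepsilon\rceil$ for $k\in J$ and the constant price otherwise. Then apply Lemma 4.4 and let $\varepsilon\to0$.

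*Proof of (6).* Let $\xi_j=e^{-\gamma T_j}-\theta^j$. Then $\xi_j$ is independent of the values, $E\xi_j=0$, and $E\xi_j^2\le\gamma^2\,{\rm Var}\,T_j\le C/N$. For any $\ell$,

$$(Y_j+\xi_jX_j-\ell)^+\le(Y_j-\ell)^++\xi_jX_j\mathbf 1\{Y_j>\ell\}+(|\xi_j|-|Y_j-\ell|)^+.$$

The last two terms have total expectation at most $C/N$. The prophet's total in layer $k$ is at most $k\ell_k+\sum_j(Y_j+\xi_jX_j-\ell_k)^+$. Hence $V^{\rm OFF}\le\Phi+C$.

Conversely, Jensen's inequality gives $V^{\rm OFF}\ge\sum_k\nu_kES_1(k)$. For $k\in J$, Lemma 4.3 gives $ES_1(k)\ge\Phi_1(k)-C$. For $k\notin J$, comparison with $\psi$ gives $ES_1(k)\ge\Phi_1(k)-\kappa_k\log N-o(\log N)$. Let $\varepsilon\to0$. ■

### 5.4. The Share Recovered

Theorem 5.1 shows that, up to $o(1)$, the share $\Gamma_N$ is a weighted average of the exponents $\log H_k/\log N$, provided that the weights $\nu_k\kappa_k$ have a sum bounded away from zero. In the next result, $\beta=1$ whenever $a>0$. Larger values of $\beta$ describe weaker discounting.

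**COROLLARY 5.1.1:** *Let Assumptions 1–4 hold, with $\delta=N^{-\beta+o(1)}$ and $\beta\ge1$. Suppose that $\liminf\sum_k\nu_k\kappa_k>0$, that is, that $V^{\rm OFF}-V^{\rm IM}$ is of order $\log N$. Then*

$$\min\{1,\beta/2\}-o(1)\le\Gamma_N\le\min\{1,2\beta/3\}+o(1).$$

*Moreover:*

*(a) If the number of distinct qualities is bounded, then $\Gamma_N\to\min\{1,2\beta/3\}$.*

*(b) If $q_k-q_{k+1}\le C/N$ for all $k$, then $\Gamma_N\to\min\{1,\beta/2\}$.*

*(c) If there are $G=\lceil N^s\rceil$ equal grades, with $q_k=1-\lfloor(k-1)G/N\rfloor/G$ and $0<s<1$, then*

$$\Gamma_N\to\min\big\{1,\max\{\beta/2,\ 2(\beta-s)/3\}\big\}.$$

*(d) Let $q_k=Q\big(((k-1)/N,1]\big)$ for a probability measure $Q$ on $(0,1]$. Suppose that $Q$ has dimension $d$, in the sense that $\log Q([u-r,u+r])/\log r\to d$ as $r\downarrow0$ for $Q$-almost all $u$. Then $\Gamma_N\to\min\{1,2\beta/(3+d)\}$.*

PROOF: Since $\omega_k\le1$, we have $H_k\le\min\{N,\delta^{-2/3}\}$. This gives the upper bound.

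For the lower bound, let $n=\min\{N,\lfloor N^{\beta/2-\varepsilon}\rfloor\}$. Split the layers into $O(\sqrt n)$ blocks of diameter at most $N/\sqrt n$. A block containing a layer with $H_k<n$ has weight at most $\omega_k(n)<\delta n^{3/2}$. So the layers with $H_k<n$ have total weight $O(\delta n^2)=o(1)$. Let $\varepsilon\to0$.

In (a), the layers with $\nu_k<1/\log N$ have total weight $o(1)$. All others have $H_k\ge\min\{N,\lfloor(\delta\log N)^{-2/3}\rfloor\}$.

In (b), $\omega_k(n)\le C/\sqrt n$, so $H_k\le C\delta^{-1/2}$.

In (c), $\omega_k(n)$ is of the order of $\max\{1/G,n^{-1/2}\}$ whenever $\nu_k>0$. So $H_k$ is of the order of $\min\{N,\max\{(\delta G)^{-2/3},\delta^{-1/2}\}\}$.

In (d), let $k=\lceil uN\rceil$ and $r=n^{-1/2}$. Then $\omega_k(n)$ lies between $Q([u-r/2,u+r/2])$ and $Q([u-2r,u+2r])$. For $Q$-almost all $u$, it follows that $\log H_k/\log N\to\min\{1,2\beta/(3+d)\}$. Apply bounded convergence. ■

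For $\beta=1$, part (c) produces every share between $1/2$ and $2/3$. It also shows that $N^{1/4}$ grades already bring the share down to $1/2$.

Heterogeneity has a second effect. With immediate decisions, the optimal profit is the $\nu$-weighted sum of the optimal profits of the layers [1,8]. With postponement, this fails in the leading term of the gain. When $a>0$, Theorem 5.1 gives a gain of $\frac23\kappa_k\log N+o(\log N)$ for layer $k$ alone, uniformly in $k$. In case (b), the true gain is therefore asymptotically three quarters of the weighted sum of these gains.

### 5.5. Example

Let the values be uniform on $[0,1]$, with $\lambda=N$ and $\gamma=1$. Then $u_0=e^{-1}$, and for $u>u_0$,

$$x(u)=\frac{1-u}{1-e^{-1}},\qquad\kappa(u)=\frac{x(u)(1-x(u))}{2e}.$$

Table 1 lists the resulting limits.

TABLE 1. Limiting Coefficients of $\log N$, Rounded to Four Decimals

| Resources | $V^{\rm OFF}-V^{\rm IM}$ | $V^{\rm P}-V^{\rm IM}$ | Share |
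|---|---|---|---|
| $\lfloor N/2\rfloor$ of quality one | 0.0304 | 0.0203 | $2/3$ |
| $N$ with $q_k=(N-k+1)/N$ | 0.0194 | 0.0097 | $1/2$ |

In the first row, $\pi_\varepsilon$ holds jobs only among the last $O(N^{2/3})$ arrivals. The expected number held is at most $\sum_{n\le H_M}CL^2/\sqrt n=O(N^{1/3}\log^4N)$.

## 6. CONCLUSIONS

Under Assumptions 1–4, the leading term of the value of postponement is determined by one holding horizon for each layer of resources. With an arrival rate proportional to $N$, a fixed discount rate, and a logarithmic advantage for the prophet, waiting recovers between one half and two thirds of that advantage. Identical resources do best, because few jobs are borderline and much is at stake for each of them. With evenly spread qualities, many jobs are borderline, and each is worth only a short wait.

These results are asymptotic, and they concern a term of order $\log N$ in a profit of order $N$. They do not give the share when $\sum_k\nu_k\kappa_k\to0$, as happens with fewer than $u_0N$ resources. It would be useful to find the next term of the expansion, which matters for moderate $N$. Densities that vanish near a cutoff, and an unknown number of jobs, are also left open.

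## APPENDIX A: PROOF OF LEMMA 4.1

Write $n=n_j$. If $m=0$ or $m=n$, then $e_j(m)=0$. Otherwise $B_{j+1}(y)=m-p$, and (2) gives

$$\Phi_j(m)=E[Y_j\mathbf 1\{Y_j>y\}]+\Phi_{j+1}(m-p).$$

Hence

$$e_j(m)=\Phi_{j+1}(m-p)-p\,\Phi_{j+1}(m-1)-(1-p)\Phi_{j+1}(m).\tag{14}$$

By concavity,

$$0\le e_j(m)\le p(1-p)\big[\phi_{j+1}(m-1)-\phi_{j+1}(m)\big].\tag{15}$$

*(a)* The constants in this part do not involve $\varepsilon$. For $v\in(0,\theta^j)$, let $s=\theta^j-v$ and $r=\#\{i\ge j:\theta^i>v\}$. Since $\theta^{j+i}\ge\theta^j-i\delta$, we have $r\ge\min\{n,s/\delta\}$. Also $-B_j'(v)\ge cr$ and $B_j(v)\le Crs$. Therefore, for almost all $v$,

$$-\frac d{dv}\sqrt{B_j(v)}\ge c\sqrt{r/s}\ge c\sqrt{\frac n{s+\delta n}}.\tag{16}$$

Since $s+\delta n\le C$, integrating (16) gives $\theta^j-\phi_j(m)\le C\sqrt{m/n}$. In particular, $p\le C\sqrt{m/n}$.

Now apply (16) with $j+1$ in place of $j$, on the interval $[\phi_{j+1}(m),\phi_{j+1}(m-1)]$. There $s\le C\sqrt{m/n}$, so

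$$\phi_{j+1}(m-1)-\phi_{j+1}(m)\le\frac C{\sqrt{mn}}\Big(\sqrt{m/n}+\delta n\Big)^{1/2}.$$

Substituting both bounds in (15) proves (a).

*(b)* We have $\phi_{j+1}(m-p)=y$. By (F2), $\phi_{j+1}$ stays within $C/n$ of $y$ on $[m-1,m]$. On that interval,

$$\Phi_{j+1}''=\frac1{B_{j+1}'\circ\phi_{j+1}}=\frac1{B_{j+1}'(y)}+O(n^{-2}).$$

Expanding (14) about $m-p$ proves (b). ■

## APPENDIX B: PROOF OF LEMMA 4.2

*(a)* Drop the index $k$, and note that $w_1=\ell$. Let $\chi_j=\mathbf 1\{Y_j>w_j\}$ and $p_j=E[\chi_j\mid\mathcal F_{j-1}]$. Before the first violation of the stated bound, and while $n_j\ge L^4$, we have $|w_j-\ell|\le1/L$. So $w_j\in I$. Moreover,

$$B_{j+1}(w_{j+1})-B_{j+1}(w_j)=m_{j+1}-(m_j-p_j)=p_j-\chi_j.$$

By (F2),

$$w_{j+1}-w_j=\frac{\chi_j-p_j}{|B_{j+1}'(w_j)|}+O(n_j^{-2}).$$

Stop the process at the first violation. The error terms before index $j$ sum to $O(1/n_j)$. The main terms are martingale differences, and the $i$th is bounded by $C/n_i$. By Azuma's inequality, their sum before index $j$ exceeds $L/(2\sqrt{n_j})$ in absolute value with probability at most $2e^{-cL^2}$. A union bound over $j$ proves (a).

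*(b)* By Lemma 4.1(a), $e_j\le C/n_j$. So the indices with $n_j<L^4$ or $n_j>N/L$ contribute $O(\log\log N)$. It suffices to show that

$$n_jEe_j(m_j^k)-\kappa_k\to0\quad\text{uniformly in }k\text{ and in }L^4\le n_j\le N/L.\tag{17}$$

For $k\in J$, this follows from part (a), Lemma 4.1(b) and (F4).

Let $k$ be below $k'=\min J$. With probability at least $1-N^{-3}$,

$$m_j^k/n_j\le B_j(w_j^{k'})/n_j=\rho(u_0+\varepsilon)+o(1).$$

Since $\delta n_j\to0$, Lemma 4.1(a) gives $n_jEe_j(m_j^k)\le C_0\,\rho(u_0+\varepsilon)^{1/4}+o(1)$.

Let $k$ be above $k''=\max J$. Then $w_j^k\le w_j^{k''}$. With probability at least $1-N^{-3}$, the factor $1-p$ in Lemma 4.1(a) is therefore at most $1-\rho(1-\varepsilon)+o(1)$. Hence $n_jEe_j(m_j^k)\le C_0(1-\rho(1-\varepsilon))+o(1)$.

As $\varepsilon\to0$, both bounds tend to zero, and so does $\max_{k\notin J}\kappa_k$. The quantity in (17) does not depend on $\varepsilon$, so (17) follows. ■

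## APPENDIX C: PROOF OF LEMMA 4.3

Write $n=n_j$, $\phi=\phi_j(m)$ and $\hat B(y)=\#\{i\ge j:Y_i>y\}$. By (F2) and monotonicity, $|B_j(y)-m|\ge cn|y-\phi|$ for all $y\in[0,1]$.

We have $S_j(m)=\int_0^1\min\{\hat B(y),m\}\,dy$. The difference $\min\{B_j(y),m\}-E\min\{\hat B(y),m\}$ equals $E(\hat B(y)-m)^+$ if $B_j(y)\le m$. Otherwise it equals $E(m-\hat B(y))^+$. By Hoeffding's inequality, it is at most $C\sqrt n\,e^{-cn(y-\phi)^2}$ in both cases. Integrating over $y$ proves the first claim.

Let $s=L/\sqrt n$. If $|\Lambda_j(m)-\phi|>s$, then $\hat B(\phi+s)\ge m$ or $\hat B(\phi-s)\le m$. By Hoeffding's inequality, each event has probability at most $e^{-cL^2}$. ■

## APPENDIX D: PROOF OF LEMMA 4.4

Drop the index $k$, and let $p_j=P(Y_j>\ell)$. We have

$$(Y_j-\mu_j)^+=(Y_j-\ell)^+-D_j\mathbf 1\{Y_j>\ell\}+R_j,\tag{18}$$

where

$$R_j=\begin{cases}\big(D_j-(Y_j-\ell)\big)^+,&Y_j>\ell,\\[2pt]\big(-D_j-(\ell-Y_j)\big)^+,&Y_j\le\ell.\end{cases}$$

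Call $j$ *central* if $t\le n_j\le N/L^2$. The sum of $1/n_j$ over central indices is $\log(N/t)+O(\log\log N)$.

*The second term of (18).* The variable $D_{j-1}$ has mean zero and is independent of $Y_j$. Hence $E[D_j\mathbf 1\{Y_j>\ell\}]$ equals $p_j(1-p_j)/(gn_j)$ times the probability that $D$ is updated at step $j$. This is always non-negative.

By Azuma's inequality, the condition $|D_i|\le L/\sqrt{n_i}$ ever fails with probability $o(1)$. So, by (F4), the expectation is $(2\kappa+o(1))/n_j$ for central $j$.

*The third term of (18).* Let $s_j=C/n_j$ be the bound on $|D_j-D_{j-1}|$ if $n_j\ge t$, and let $s_j=0$ otherwise. Let $f_j^*$ be the supremum of $f_j$ within distance $3L/\sqrt t$ of $\ell$. Integrating over $Y_j$ on the two sides of $\ell$ gives

$$E[R_j\mid\mathcal F_{j-1}]\le\frac{f_j^*}2\Big[(D_{j-1}^++s_j)^2+(D_{j-1}^-+s_j)^2\Big]=\frac{f_j^*}2\Big[D_{j-1}^2+2s_j|D_{j-1}|+2s_j^2\Big].$$

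By orthogonality of martingale differences,

$$ED_{j-1}^2\le\sum_{i<j,\ n_i\ge t}\frac{p_i(1-p_i)}{g^2n_i^2}\le\frac C{\max(n_j,t)}.$$

Thus $ER_j\le C/\max(n_j,t)$, and the non-central indices contribute $O(\log\log N)$ in total.

For central $j$, the terms with $n_i>N/L$ add at most $CL/N=o(1/n_j)$ to the last sum. By (F4),

$$ED_{j-1}^2\le\frac{\rho(1-\rho)+o(1)}{g^2n_j},\qquad f_j^*=g+o(1).$$

Therefore $ER_j\le(\kappa+o(1))/n_j$. Summing (18) over $j$ and using (2) proves the lemma. ■

## APPENDIX E: PROOF OF INEQUALITY (11)

Direct differentiation gives

$$0\le\frac{\partial^2W}{\partial z^2}\le\frac{e^{-|z|/h}}h,\qquad0\le\frac{\partial W}{\partial h}\le\Big(1+\frac{|z|}h\Big)e^{-|z|/h}.$$

In an active layer, $n\ge N^{3\varepsilon}$ and $h=N^{-\varepsilon}(n+1)^{-1/2}$. The new width $h'=h_i^k$ satisfies $h\le h'\le h(1+1/n)$.

Let $\Delta=\mu_i^k-\mu_{i-1}^k$. It has conditional mean zero, and $|\Delta|\le C/n=o(h)$. Also $b\le C/N=o(h)$. We pass from $W(z,h)$ to $W(z-b-\Delta,h')$ in three steps.

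*The discount step.* By convexity,

$$W(z-b,h)-W(z,h)\le-b\,\sigma\big((z-b)/h\big)\le-\frac b2\,\sigma(z/h).$$

*The price step.* By Taylor's theorem,

$$E\big[W(z-b-\Delta,h)-W(z-b,h)\mid\mathcal F_{i-1}\big]\le\frac{Ce^{-|z|/h}}{n^2h}.$$

*The width step.* Suppose that $|z|\le Lh$. Then $|z-b-\Delta|/h''=|z|/h+o(1)$ for all $h''\in[h,h']$. Hence

$$W(z-b-\Delta,h')-W(z-b-\Delta,h)\le\frac{CLh}n\,e^{-|z|/h}\le\frac{Ce^{-|z|/h}}{n^2h},$$

because $Lnh^2\le LN^{-2\varepsilon}\le1$.

If instead $|z|>Lh$, then $|z-b-\Delta|/h''\ge L/2$. The price step and the width step then contribute at most $N^{-3}$ together.

Since $1/(n^2h)\le2N^\varepsilon n^{-3/2}$, adding the three steps proves (11). ■
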